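\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\KK}{{\sf K}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
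\numberwithin{equation}{section}

\title{Kernel Regression Is Low-Degree Optimal for Deep Random Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a fully connected network of any fixed depth, with width $N$ and Gaussian weights and biases, can be learned from $n$ labels. We prove that for $n\ll N^2$, no predictor that is a low-degree polynomial in the labels improves on kernel ridge regression (KRR). At degree $D$, the gain in leave-one-out error is at most $(2D)^Cn/N^2$, however the predictor depends on the inputs. For non-polynomial activations, including ReLU, this holds on deterministic nearly orthogonal data, with or without label noise. For polynomial activations and noisy labels, it holds on every dataset of unit vectors. The bound transfers to the generalization error, so the polynomial approximation barrier of kernel methods binds all low-degree methods. The scale $N^2$ is sharp at every depth: once $n\gg N^2$, there is an input distribution on which a cubic predictor beats KRR by a constant. The barrier is computational, since unrestricted predictors can beat KRR well below $N^2$. The proof rests on an approximate Stein identity for the labels of a deep network.
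\end{abstract}

\section{Introduction}

On high-dimensional data, kernel methods face a \emph{polynomial approximation barrier}: they learn the low-degree part of the target and nothing else \cite{GMMM,DWY}. Wang and Zhu \cite{WZ} showed that no data distribution is needed for this. For deterministic nearly orthogonal inputs and a random one-neuron teacher, overparameterized random feature ridge regression (RFRR) behaves like kernel ridge regression (KRR) with a polynomial kernel. Such barriers serve to show that feature learning is stronger than kernel regression, as it is for teachers with few neurons \cite{Ba,DLS}. They leave open what a nonlinear method can achieve when the teacher is itself wide and deep.

We take the teacher to be a random network with $L$ hidden layers of width $N$:
\begin{equation}\label{eq:net}
z^1(x)=W^1x+\sigma_b b^1,\qquad
z^{l+1}(x)=\frac1{\sqrt N}W^{l+1}\tau(z^l(x))+\sigma_b b^{l+1},\qquad
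f^*(x)=z^{L+1}(x).
\end{equation}
Here $x\in\R^d$, the vectors $z^1,\dots,z^L$ lie in $\R^N$, the output is a scalar, and the activation $\tau$ acts entrywise. The learner sees inputs $X=[x_1,\dots,x_n]$ and labels
\begin{equation}\label{eq:labels}
y=f^*(X)+\eps,\qquad \eps\sim\cN(0,\lambda\Id).
\end{equation}
The best predictor that is linear in $y$ is KRR with the expected kernel:
\begin{equation}\label{eq:krr}
K(x,x'):=\E[f^*(x)f^*(x')],\qquad K_\lambda:=K(X,X)+\lambda\Id,\qquad
\hat f^{(\KK)}(x):=K(x,X)K_\lambda^{-1}y,
\end{equation}
with a pseudoinverse if $K_\lambda$ is singular.

At infinite width, $f^*$ is a Gaussian process and KRR is the posterior mean \cite{Neal,Lee}. At finite width, $f^*$ is an affine function of $N$ hidden features, and a learner who knew them would need only about $N$ samples. How many samples does an efficient learner need before it gains anything from this structure?

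We answer the question for predictors that are low-degree polynomials in $y$, with arbitrary dependence on the inputs. This class contains power iteration and tensor contractions on empirical moments. It also contains any bounded number of gradient steps for the square loss on a student with polynomial activations. Lower bounds against it are a standard form of evidence for computational hardness \cite{SW,Wein}, although they do not exclude every polynomial-time algorithm \cite{HW}.

\subsection{Our Contributions}

We show that the answer is $n\approx N^2$ at every depth. If $n\le N^{2-\delta}$, KRR is asymptotically optimal among predictors of degree up to $n^{c}$, where $c>0$ depends on $\delta$ (Theorem~\ref{thm:cv} and Corollary~\ref{cor:gen}). The bound is non-asymptotic and does not involve $d$. On nearly orthogonal data, the shallow RFRR of \cite{WZ} attains the optimal error even though the teacher is deep (Proposition~\ref{prop:attain}). The scale $N^2$ cannot be raised for any depth or any non-affine activation (Theorem~\ref{thm:sharp}). The restriction to low degree cannot be removed either (Proposition~\ref{prop:gap}). To our knowledge, these are the first low-degree lower bounds for learning random networks with more than one hidden layer. Section~\ref{sec:main} contains the statements, and Appendix~\ref{sec:proofs} the proofs.

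\subsection{Related Work}

\paragraph{Bayes-Optimal Learning of Random Networks}
For deep teachers with $n\asymp d\asymp N$, \cite{CKZ} predicted that kernel regression is Bayes optimal, and observed numerically that this fails with quadratically many samples. The underlying reduction to a linear model was proved in \cite{CTBB}. The regime $n\asymp d^2$ was analyzed in \cite{MTMKZ} for one hidden layer with quadratic activation. We cover the whole range $n\le N^{2-\delta}$, including the part where KRR is not Bayes optimal.

\paragraph{Hardness of Learning Networks}
Assuming that tensor decomposition is hard, \cite{MM} showed that cubic networks with one hidden layer cannot be learned properly when $d^{3/2}\ll N\ll d^2$. Statistical query lower bounds are known for sums of ridge functions \cite{OSSW} and for random sign networks of growing depth \cite{DGKP}. In the other direction, polynomial regression learns random networks of constant depth to any fixed accuracy, given enough samples \cite{DSV}.

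\paragraph{Low-Degree Estimation}
Schramm and Wein \cite{SW} bounded low-degree correlations by cumulants, using additive noise. Wein \cite{Wein} and Sohn and Wein \cite{SoW} built dual certificates from orthogonal functions of the hidden variables, and we adopt that strategy. In particular, \cite{Wein} located the threshold for recovering the largest component of a random tensor of order $k$ at rank $d^{k/2}$, the square root of the number of entries. Computational central limit theorems for random tensors are studied in \cite{KMW,DK}. A random low-rank tensor is a sum of independent terms, whereas the output of a deep network is not. Our main new tool is a norm that controls the resulting interactions.

\paragraph{Finite-Width Cumulants}
The $m$-th cumulant of a random network at finitely many inputs has order $N^{1-m/2}$ \cite{Yaida,Hanin}. We follow the layerwise method of \cite{Hanin} to prove a version that allows $m$ to grow, and allows different first-layer neurons to see different input correlations.

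\section{Main results}\label{sec:main}

\paragraph{Notations}
We write $\|A\|$, $\|A\|_F$ and $\|A\|_{S_4}=\|AA^\top\|_F^{1/2}$ for the operator, Frobenius and Schatten-4 norms, and $\|Z\|_p$ for the $L^p$ norm of a random variable. The entrywise product is $\odot$. We set $G:=X^\top X$ and $\eps_n:=\max_{i\ne j}|G_{ij}|$. The vector $y_{-i}$ is $y$ without its $i$-th entry.

\subsection{Model Assumptions}

The first assumption is in force throughout.

\begin{assumption}\label{as:net}
All weights and biases in \eqref{eq:net} are independent $\cN(0,1)$ variables, independent of the inputs and the noise. The depth $L\ge1$ and the scale $\sigma_b>0$ are fixed. The function $\tau$ is measurable and nonconstant, and $|\tau(t)|\le C_\tau(1+|t|)^{C_\tau}$. Functions that agree almost everywhere are identified.
\end{assumption}

\begin{assumption}\label{as:data}
The inputs are deterministic unit vectors, and one of the following holds.
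\begin{itemize}
\item[(a)] $\tau$ is not a polynomial, $\lambda\ge0$, and $n\eps_n^{\ell+1}\le1/2$ for a fixed integer $\ell\ge0$.
\item[(b)] $\tau$ is a polynomial and $\lambda>0$.
\end{itemize}
\end{assumption}

Case (a) is a non-asymptotic form of the sufficient condition for $\ell$-orthonormality in \cite{WZ}. Since $\ell$ is arbitrary, it only asks that $\eps_n$ decay as some power of $n$. Case (b) puts no condition on the directions of the inputs. Constants $C,c>0$ depend only on $\tau,L,\sigma_b,\lambda$ and $\ell$, and may change from line to line.

\subsection{Power Expansion of the Teacher Kernel}

Let $\zeta_j(\cdot)$ denote the $j$-th Hermite coefficient and let $\xi\sim\cN(0,1)$. Define $q_1=1+\sigma_b^2$, $r=\sigma_b^2/q_1$, and
\[
q_{l+1}=\sigma_b^2+\E\,\tau(\sqrt{q_l}\,\xi)^2,\qquad
\varphi_l(t)=\frac1{q_{l+1}}\Big(\sigma_b^2+\sum_{j\ge0}\zeta_j^2\big(\tau(\sqrt{q_l}\,\cdot)\big)t^j\Big).
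\]
The infinite-width kernel on the unit sphere is
\[
K_\infty(x,x'):=q_{L+1}\,\varphi_L\circ\dots\circ\varphi_1\big(r+(1-r)\ip{x,x'}\big)=:\sum_{j\ge0}c_j\ip{x,x'}^j.
\]
Since $0<r<1$, we have $c_j>0$ whenever $\tau$ is not a polynomial of degree less than $j$.

On deterministic data we compare predictors by their expected leave-one-out cross-validation error. For functions $g_1,\dots,g_n$, which may depend on $X$, set
\[
\CV(g):=\frac1n\sum_{i=1}^n\E\big(y_i-g_i(y_{-i})\big)^2,\qquad
\CV^{(\KK)}:=\frac1n\sum_{i=1}^n\min_{v:\,v_i=1}v^\top K_\lambda v.
\]
The second quantity is the value of the first for KRR.

\begin{prop}\label{prop:kernel}
On the unit sphere, $K(x,x')=\sum_jc_{j,N}\ip{x,x'}^j$, where the $c_{j,N}\ge0$ do not depend on $d$ and $\sum_j|c_{j,N}-c_j|\to0$ as $N\to\infty$. Write $c_{>j,N}=\sum_{i>j}c_{i,N}$. If $\lambda>0$, then for all unit inputs and all $j\ge0$,
\begin{equation}\label{eq:barrier}
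\CV^{(\KK)}\ge\lambda+c_{>j,N}-\frac Cn\big\|G^{\odot(j+1)}-\Id\big\|_F^2.
\end{equation}
\end{prop}

Inequality \eqref{eq:barrier} is the familiar barrier for linear predictors. We now pass to nonlinear ones.

\subsection{Optimality of KRR When \texorpdfstring{$n\ll N^2$}{n << N2}}

\begin{theorem}[Low-degree optimality of KRR]\label{thm:cv}
Under Assumption~\ref{as:data}, there is a constant $C$ with the following property. Let $D\ge1$, and in case (a) suppose that $(2D)^C\le n$. Then all polynomials $g_1,\dots,g_n$ of degree at most $D$ satisfy
\[
\CV(g)\ \ge\ \CV^{(\KK)}-(2D)^C\frac n{N^2}.
\]
\end{theorem}

Now let $x_1,\dots,x_n,x$ be i.i.d.\ from any distribution on the unit sphere. The generalization error is $\cL(\hat f):=\E(\hat f(x)-f^*(x))^2$, averaged over the inputs, the teacher and the noise. A predictor has \emph{degree at most $D$} if $\hat f(x)$ is a polynomial of degree at most $D$ in $y$, whose coefficients are measurable functions of $(X,x)$.

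\begin{cor}[Barrier for all low-degree predictors]\label{cor:gen}
Let $p_n$ be the probability that the $n+1$ inputs violate Assumption~\ref{as:data}, so that $p_n=0$ in case (b). For $D$ as in Theorem~\ref{thm:cv}, every predictor of degree at most $D$ satisfies
\[
\cL(\hat f)\ge\cL(\hat f^{(\KK)})-(2D)^C\frac n{N^2}-Cp_n.
\]
If $\lambda>0$, then for every $j\ge0$ we also have
\begin{equation}\label{eq:genbarrier}
\cL(\hat f^{(\KK)})\ge c_{>j,N}-Cn\,\E\ip{x,x_1}^{2j+2}.
\end{equation}
\end{cor}

For example, take a ReLU teacher of any depth, with noisy labels and inputs uniform on the sphere or the normalized hypercube. If $n\ll d^{j+1}$ and $n\le N^{2-\delta}$, then every predictor of degree $n^c$ has error at least $\sum_{i>j}c_i-o(1)$, for some $c>0$ depending on $j$ and $\delta$.

The optimal error does not require the finite-width kernel, or a deep student. Let $h_j$ be the normalized Hermite polynomials.

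\begin{prop}\label{prop:attain}
Let $n,N\to\infty$ under Assumption~\ref{as:data}. KRR with kernel $K_\infty$ and ridge $\lambda$ has expected leave-one-out error $\CV^{(\KK)}+o(1)$. In case (a), if $n\eps_n^{\ell+1}\to0$, the same holds with probability $1-o(1)$ over the features for the two-layer RFRR of \cite{WZ} with ridge $\lambda$, activation
\[
\sigma=\sum_{j\le\ell}\sqrt{c_j}\,h_j+\Big(\sum_{j>\ell}c_j\Big)^{1/2}h_{\ell+1},
\]
and any width $N'$ such that $N'/\log^C N'\gg n$.
\end{prop}

\subsection{Sharpness and a Computational Gap}

In this subsection $\lambda>0$, and the inputs are uniform on $\{\pm d^{-1/2}\}^d$.

\begin{theorem}[The scale $N^2$ is sharp]\label{thm:sharp}
Suppose that $\tau$ is not affine, $N\to\infty$ and $n/N^2\to\infty$. Let $d=\lceil n^{3/4}N^{-1/2}\rceil$. Then some predictor of degree $3$ satisfies $\cL(\hat f)\le\cL(\hat f^{(\KK)})-c$ for all large $N$.
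\end{theorem}

Here $d\ge\sqrt n$, so Hoeffding's inequality gives $p_n\to0$ with $\ell=4$. The example therefore meets the data assumption of Corollary~\ref{cor:gen}.

\begin{prop}[Unrestricted predictors]\label{prop:gap}
Fix $j\ge1$ and suppose that $\tau$ is not a polynomial of degree at most $j$. There is $\gamma>0$ such that, if $N,d\to\infty$ and $Nd+d^j\ll n\ll d^{j+1}$, some predictor satisfies $\cL(\hat f)\le\cL(\hat f^{(\KK)})-\gamma+o(1)$.
\end{prop}

For a ReLU teacher with $N=d^2$ and $n=d^{7/2}$, for instance, KRR can be beaten by a constant, but not by any predictor of degree $n^c$.

\subsection{An Approximate Stein Identity}

If $y$ were Gaussian, integration by parts would give $\E[g(y)K_\lambda^{-1}y]=\E\nabla g(y)$. Theorem~\ref{thm:cv} follows from an approximate form of this identity.

\begin{theorem}\label{thm:stein}
Under Assumption~\ref{as:data}, there is a constant $C$ with the following property. Suppose that $N^2\ge(2D)^Cn$, and in case (a) that $n\ge(2D)^C$. Then $K_\lambda$ is invertible, and on an extension of the probability space there is a random vector $u\in\R^n$ such that
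\[
\frac1n\E\|u\|^2\le(2D)^C\frac n{N^2},\qquad
\E[g(y)K_\lambda^{-1}y]=\E\nabla g(y)+\E[g(y)u]
\]
for every polynomial $g$ of degree at most $D$.
\end{theorem}

\begin{remark}[Idea of the proof]
After whitening, tilt the model formally by $e^{\ip{t,y}}$. We must write the nonlinear part of the tilted mean of $y$ as the tilted mean of a small random vector. From disjoint groups of first-layer neurons we build \emph{probes} $V_1,\dots,V_D$, each with tilted mean $t$ to first order, and we seek $u$ as a multilinear function of them. The upper layers couple the probes under the tilt, so the equations for $u$ involve their joint cumulants. Operator norms are too crude for these tensors. However, their expansions contain no inner product between two probe positions. This makes them small in a multilinear Schatten-4 norm, in which the equations are solved by a Neumann series.
\end{remark}

\section{Conclusion}

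For a deep random teacher, the polynomial approximation barrier is shared by all low-degree predictors until the sample size reaches the square of the width. This scale is sharp uniformly over the datasets we allow. For a particular input distribution, KRR may stay optimal for longer, and we have not determined the exact threshold in that sense. It also remains to treat non-polynomial activations on arbitrary data, and depths that grow with the width.

\appendix

\section{Additional Notations and Definitions}\label{sec:prelim}

\paragraph{Cumulants}
The joint cumulant is
\[
\cum(Z_1,\dots,Z_m)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{i\in B}Z_i,
\]
where $\pi$ runs over the partitions of $[m]$. It is multilinear, additive over independent random vectors, and at most $m^m\prod_i\|Z_i\|_m$ in absolute value. We use four standard identities, writing $Z_B=(Z_i)_{i\in B}$.
\begin{itemize}
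\item[(C1)] \cite{Bri} For any $\sigma$-field $\mathcal F$, $\cum(Z_{[m]})=\sum_\pi\cum\big(\cum(Z_B\mid\mathcal F):B\in\pi\big)$.
\item[(C2)] \cite{LS} The joint cumulant of $J$ products equals $\sum_\pi\prod_{B\in\pi}\cum(Z_B)$, summed over the partitions of all their factors that connect the $J$ products.
\item[(C3)] Let the $Z_i$ be fixed functions, of polynomial growth, of a nondegenerate Gaussian vector with density $p_\theta$. Then
\[
\partial_\theta^\alpha\cum(Z_{[m]})=\sum\cum\big(Z_{[m]},\partial^{\beta_1}\log p_\theta,\dots,\partial^{\beta_v}\log p_\theta\big),
\]
summed over the partitions of the $|\alpha|$ differentiations into blocks $\beta_1,\dots,\beta_v$.
\item[(C4)] For a random vector $Y$, define $\E_tZ:=\E[Ze^{\ip{t,Y}}]/\E e^{\ip{t,Y}}$ as a formal power series in $t$. Then
\[
\E_t[Z_1\cdots Z_m]=\sum_\pi\prod_{B\in\pi}\sum_{p\ge0}\frac1{p!}\cum\big(Z_B,\underbrace{\ip{t,Y},\dots,\ip{t,Y}}_p\big).
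\]
\end{itemize}
The last two follow by differentiating the formal cumulant generating function. They need all moments to be finite, but no exponential moments.

\paragraph{The link function}
Put $\tilde x=(x,\sigma_b)/\sqrt{q_1}$ and $\tilde W=[W^1,b^1]$. The $\tilde x_i$ are unit vectors with Gram matrix $\tilde G=r\one\one^\top+(1-r)G$. We have
\[
f^*(x)=\Psi(\tilde W\tilde x),\qquad \Psi=\sum_{\alpha\in\mathbb N^N}\hat\Psi_\alpha h_\alpha,\qquad h_\alpha(\xi)=\prod_jh_{\alpha_j}(\xi_j),
\]
where the random function $\Psi$ is independent of $\tilde W$. Its law is invariant under permutations of its arguments. Mehler's formula gives $\E[h_\alpha(\tilde W\tilde x)h_\beta(\tilde W\tilde x')]=\delta_{\alpha\beta}\ip{\tilde x,\tilde x'}^{|\alpha|}$. In Sections~\ref{sec:sharp} and~\ref{sec:gap} we also write $f^*(x)=\Psi^\circ(W^1x)$, with the first-layer biases absorbed into $\Psi^\circ$.

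\paragraph{Replicas}
We call vectors $\xi^1,\dots,\xi^s\in\R^N$ \emph{replicas} if each is standard Gaussian and together they are independent of $\Psi$. Feed them through $\Psi$, and let $z_j^l\in\R^s$ collect the $s$ preactivations of neuron $j$ in layer $l$. Given the layers up to $l$, the $z_j^{l+1}$ are i.i.d.\ $\cN(0,S^{l+1})$, where
\begin{equation}\label{eq:chain}
S^{l+1}=\frac1N\sum_{j=1}^N\phi(z_j^l),\qquad \phi(z)=\tau(z)\tau(z)^\top+\sigma_b^2\one\one^\top.
\end{equation}
For a single coordinate and $p\ge2$, Minkowski's inequality gives $\|z^{l+1}\|_p\le\sqrt p\,(\sigma_b+\|\tau(z^l)\|_p)$. Hence every preactivation, including the output, satisfies
\begin{equation}\label{eq:mom}
\|z\|_p\le p^C,\qquad p\ge2.
\end{equation}
The mean map $\cK(S)=\E_{z\sim\cN(0,S)}\phi(z)$ is smooth on positive definite matrices. If $S$ has constant diagonal $q$, the Hermite expansion and the Schur product theorem give
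\begin{equation}\label{eq:nondeg}
\lambda_{\min}(\cK(S))\ge\Var\big(\tau(\sqrt q\,\xi)\big)\,\lambda_{\min}(S)/q.
\end{equation}
For fixed $s$, \eqref{eq:mom} implies that $S^{l+1}-\cK(S^l)\to0$ in $L^2$ as $N\to\infty$, for $l\ge2$. So if $S^2$ converges in probability to a deterministic positive definite $S$ with constant diagonal, then
\begin{equation}\label{eq:lln}
\E S^{L+1}\to\cK^{\circ(L-1)}(S).
\end{equation}

\section{Proofs of the Results in Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:kernel}}

By Mehler's formula, $K(x,x')=\sum_ja_{j,N}\ip{\tilde x,\tilde x'}^j$ with $a_{j,N}=\E\sum_{|\alpha|=j}\hat\Psi_\alpha^2$. Apply \eqref{eq:lln} to two replicas with correlation $t\in(-1,1)$, and to one replica for $t=1$. This gives
\[
\sum_ja_{j,N}t^j\to q_{L+1}\,\varphi_L\circ\dots\circ\varphi_1(t)=:\sum_ja_jt^j,\qquad -1<t\le1.
\]
Vitali's theorem yields $a_{j,N}\to a_j$, and then Scheff\'e's lemma yields $\sum_j|a_{j,N}-a_j|\to0$. Substituting $t=r+(1-r)\ip{x,x'}$ preserves nonnegativity of the coefficients and does not increase their $\ell^1$ distance.

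For \eqref{eq:barrier}, let $K_{>j}=\sum_{j'>j}c_{j',N}G^{\odot j'}$, and let $m_i$ be its $i$-th column with the $i$-th entry set to zero. If $v=e_i+v'$ with $v'_i=0$, then
\[
v^\top K_\lambda v\ge v^\top(K_{>j}+\lambda\Id)v\ge\lambda+c_{>j,N}+2\ip{m_i,v'}+\lambda\|v'\|^2\ge\lambda+c_{>j,N}-\|m_i\|^2/\lambda.
\]
The entries of $m_i$ are at most $C|G_{ii'}|^{j+1}$ in absolute value. Averaging over $i$ finishes the proof.\qed

\subsection{Cumulants of a Deep Network}

We begin with a quantitative form of a classical fact \cite{JM}.

\begin{lemma}\label{lem:mean}
Let $2\le J\le\Lambda$. Let $\bar Z$ be the average of $N$ independent random vectors of dimension at most $\Lambda$, whose coordinates have $L^{2J^2}$ norms at most $\Lambda$. Suppose that $|\partial^\alpha\Phi_i|\le\Lambda^{|\alpha|}$ everywhere, for $1\le|\alpha|\le2J$ and $i\le J$. For an absolute constant $C$ and all $N\ge\Lambda^C$,
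\[
|\cum(\Phi_1(\bar Z),\dots,\Phi_J(\bar Z))|\le\Lambda^{CJ}N^{1-J}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\bar Z-\E\bar Z$. By the Marcinkiewicz--Zygmund inequality, its coordinates have $L^{2J^2}$ norms at most $\Lambda^CN^{-1/2}$. Taylor's formula writes $\Phi_i(\bar Z)-\Phi_i(\E\bar Z)$ as $P_i(\Delta)+\mathcal R_i$, where $P_i$ has degree less than $2J$ and no constant term. For $N$ above a large enough power of $\Lambda$, we have $\|P_i(\Delta)\|_J\le1$ and $\|\mathcal R_i\|_J\le\Lambda^{CJ}N^{-J}\le1$. Expand the cumulant multilinearly. The terms that contain a remainder contribute at most $\Lambda^{CJ}N^{-J}$.

Next consider the cumulant of $J$ monomials in $\Delta$ of total degree $t\le2J^2$, and apply (C2). A block of size $v\ge2$ contributes at most $(v\Lambda)^vN^{1-v}$, and a singleton contributes zero. A connecting partition without singletons has $t-|\pi|\ge\max(J-1,t/2)$. The number of partitions, the number of choices of monomials, and the product of their coefficients are each at most $\Lambda^{Ct}$. The total is therefore at most
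\[
\sum_{t\ge J}\Lambda^{Ct}N^{-\max(J-1,\,t/2)}\le\Lambda^{C'J}N^{1-J}.\qedhere
\]
\end{proof}

Let $H\ge2$ and $s\le H$. Let $R^0$ be an $s\times s$ block diagonal matrix whose blocks have the form $r\one\one^\top+(1-r)\Id$. Take a parameter $\theta$ with at most $H^2$ coordinates. For each $j\in[N]$, let $R_j(\theta)$ be a symmetric matrix with unit diagonal, such that each entry of $R_j(\theta)-R^0$ is either zero or a coordinate of $\theta$. Consider replicas for which the vectors $(\xi_j^1,\dots,\xi_j^s)\sim\cN(0,R_j(\theta))$ are independent over $j$. For $a_1,\dots,a_m\in[s]$, not necessarily distinct, set
\[
\cC(\theta):=\cum\big(\Psi(\xi^{a_1}),\dots,\Psi(\xi^{a_m})\big).
\]
This vanishes for odd $m$, by the sign symmetry of the output layer.

\begin{prop}\label{prop:cum}
There is a constant $C$ such that, if $N\ge H^C$, $\|\theta\|_\infty\le H^{-C}$ and $m+|\alpha|\le H$, then
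\[
|\partial^\alpha\cC(\theta)|\le H^{C(m+|\alpha|)}N^{1-m/2}.
\]
\end{prop}

\begin{proof}
We use the following bound on Gaussian scores. Let $p_S$ be the density of $\cN(0,S)$ on $\R^s$, where $S\succeq c\Id$. A derivative of $\log p_S(z)$ of order $|\beta|\ge1$ in the entries of $S$ is a sum of at most $2^{|\beta|+1}|\beta|!$ products of entries of $S^{-1}$ and at most two entries of $S^{-1}z$. Hence
\begin{equation}\label{eq:score}
\|\partial^\beta\log p_S(z)\|_p\le p\,H^{C|\beta|},\qquad 1\le|\beta|\le3^LH,\quad p\ge2.
\end{equation}

\emph{Step 1: clipping the covariances.}
Let $\bar S^1=q_1R^0$ and $\bar S^{l+1}=\cK(\bar S^l)$. By \eqref{eq:nondeg}, $\bar S^l\succeq c_*\Id$ for a constant $c_*>0$ and all $l\le L+1$. Put $\delta=c_*/(4H)$. Rescaling a fixed Gevrey cutoff gives a smooth $\chi:\R\to[-2\delta,2\delta]$ such that $\chi(t)=t$ for $|t|\le\delta$, and $|\chi^{(i)}|\le H^{Ci}$ for $1\le i\le3^LH$. Define
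\[
\chi_l(S)=\bar S^l+\chi(S-\bar S^l),
\]
with $\chi$ applied entrywise. Then $\chi_l(S)\succeq(c_*/2)\Id$ for every symmetric $S$. The \emph{clipped chain} has the same first layer as \eqref{eq:chain}, but draws the neurons of each layer $2\le l\le L+1$ from $\cN(0,\chi_l(S^l))$.

Couple the two chains so that they agree until an entry of some $S^l-\bar S^l$ exceeds $\delta$ in absolute value. Each entry of $\cK$ depends on a block of size at most two, and is $C$-Lipschitz on the clipped range. So the chains agree if $\|\theta\|_\infty\le\delta/C$ and every average in \eqref{eq:chain} is within $\delta/C$ of its conditional mean. These deviations have $L^p$ norms at most $p^CN^{-1/2}$. By Markov's inequality, with $p$ a small power of $N$, the chains differ with probability at most $e^{-N^c}$.

The parameter $\theta$ enters only through the density $p_\theta$ of the first layer. By \eqref{eq:score}, $\|\partial^\alpha p_\theta/p_\theta\|_4\le N^{CH}$. Combine this with \eqref{eq:mom} and H\"older's inequality. The derivatives of all output moments of order at most $m$ are bounded by $N^{CH}$, and clipping changes them by at most $N^{CH}e^{-N^c/2}$. Thus clipping changes $\partial^\alpha\cC$ by at most $N^{C'H}e^{-N^c/2}\le N^{-H}$. From now on we work with the clipped chain.

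\emph{Step 2: induction over the layers.}
Given $S^{L+1}$, the outputs are centered Gaussian. By (C1), $\cC$ is a sum, over the pairings of $[m]$, of joint cumulants of $m/2$ entries $Z_1,\dots,Z_{m/2}$ of $\chi_{L+1}(S^{L+1})$. Fix a pairing. For nonempty $B\subseteq[m/2]$, define
\[
\Phi_B^l(S)=\cum(Z_B\mid S^l=S)\quad(2\le l\le L+1),\qquad \Phi_B^1(\theta)=\cum(Z_B).
\]
We prove by downward induction on $l$ that
\begin{equation}\label{eq:ind}
|\partial^\alpha\Phi_B^l|\le H^{C(|B|+|\alpha|)}N^{1-|B|}\qquad\text{whenever } |B|+|\alpha|\le3^{l-1}H.
\end{equation}
For $l=L+1$, the function $\Phi^l_B$ is an entry of $\chi_{L+1}$ if $|B|=1$, and is zero otherwise. For $l\le L$, (C1) gives
\[
\Phi_B^l=\sum_\pi\cum\big(\Phi_{B'}^{l+1}(S^{l+1}):B'\in\pi\big),
\]
where $\pi$ runs over the partitions of $B$, and the cumulant is taken over the independent Gaussian neurons of layer $l$.

Differentiate with respect to their covariance, or with respect to $\theta$ if $l=1$. By (C3), this appends $v\le|\alpha|$ scores to the cumulant. Each score is $N$ times an average over the neurons, and $S^{l+1}$ is also such an average. Divide each score of order $|\beta|$ by $NH^{C|\beta|}$, and each $\Phi_{B'}^{l+1}$ by $H^{C|B'|}N^{1-|B'|}$. Then Lemma~\ref{lem:mean} applies with $J=|\pi|+v$ and $\Lambda=H^C$. The derivatives it requires are available because $|B'|+2J\le3^lH$. If $J=1$, we use \eqref{eq:ind} with $\alpha=0$ instead. In both cases, each term is at most
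\[
H^{C(|B|+|\alpha|)}\,N^{|\pi|-|B|}\,N^v\,N^{1-|\pi|-v}=H^{C(|B|+|\alpha|)}N^{1-|B|}.
\]
There are at most $H^{C(|B|+|\alpha|)}$ terms, and the chain rule through $\chi_l$ costs a further factor $H^{C|\alpha|}$. This proves \eqref{eq:ind}. Finally, take $l=1$ and $B=[m/2]$, and sum over the pairings.
\end{proof}

\subsection{Probes and Their Cumulants}\label{sec:probes}

In case (a), the series $\sum_ja_jt^j$ is not a polynomial, and we let $k$ be the smallest integer above $\ell$ with $a_k>0$. In case (b), we let $k=(\deg\tau)^L$. Then $a_k>0$ again, and $\Psi$ is a polynomial of degree $k$. Set
\[
\Sigma:=\tilde G^{\odot k}+\lambda\Id,\qquad Y:=\Sigma^{-1/2}y.
\]

\begin{lemma}\label{lem:ref}
For $N\ge C$ we have $c\Id\preceq\Sigma\preceq CK_\lambda$, and $G^{\odot j}\preceq C\Sigma$ for $0\le j\le k$. In case (a), the last bound holds for all $j\ge0$.
\end{lemma}

\begin{proof}
The expansion $\tilde G^{\odot k}=\sum_j\binom kjr^{k-j}(1-r)^jG^{\odot j}$ has positive semidefinite terms, which settles $j\le k$. In case (a), $\|G^{\odot j}-\Id\|\le n\eps_n^j\le1/2$ for $j\ge k$. This gives $\Sigma\succeq c\Id$ and settles $j>k$. In case (b), $\Sigma\succeq\lambda\Id$. Finally, $K(X,X)\succeq a_{k,N}\tilde G^{\odot k}$ and $a_{k,N}\to a_k$.
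\end{proof}

Put $H=6kD$. Until the end of Section~\ref{sec:stein}, we assume that $N^2\ge H^{C_0}n$, and in case (a) that $\eps_n\le H^{-C_0}$, for a large constant $C_0$. Both follow from the hypotheses of Theorem~\ref{thm:stein}.

Choose disjoint sets $I_1,\dots,I_D\subseteq[N]$ of size $\lfloor N/D\rfloor$. Let $\mathcal A_b$ be the set of $\alpha$ with $|\alpha|=k$ and $\supp\alpha\subseteq I_b$. Define
\[
F_b(x)=\sum_{\alpha\in\mathcal A_b}\hat\Psi_\alpha h_\alpha(\tilde W\tilde x),\qquad
\Omega_b=\sum_{\alpha\in\mathcal A_b}\hat\Psi_\alpha^2,\qquad \omega=\E\Omega_b.
\]
By permutation invariance, $\omega$ does not depend on $b$, and $\omega\ge(2D)^{-k}a_{k,N}\ge H^{-C}$. Realize the noise as a sum $\eps=\eps^1+\dots+\eps^D$ of independent $\cN(0,\lambda\Id/D)$ vectors. The \emph{probes} are
\[
V_b:=\Sigma^{-1/2}\big(\omega^{-1}F_b(X)+D\eps^b\big),\qquad b\in[D].
\]
Since $\E[F_b(X)f^*(X)^\top]=\omega\tilde G^{\odot k}$, we have
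\begin{equation}\label{eq:unbiased}
\E[V_bY^\top]=\Id.
\end{equation}
Given $\Psi$, the probes are independent and centered, with covariances at most $(\omega^{-2}\Omega_b+D)\Id$. Also $\Omega_b\le\E[f^*(x)^2\mid\Psi]$. By \eqref{eq:mom}, there is $w=H^C$ such that
\begin{equation}\label{eq:var}
\E\|Q(V_1\otimes\dots\otimes V_m)\|^2\le w^{2m}\|Q\|_F^2
\end{equation}
for every $m\le D$ and every deterministic linear map $Q$.

A \emph{diagram} is an array on $[n]^m$ of the form $\prod_{a<a'}E_{aa'}(i_a,i_{a'})$, where the matrices $E_{aa'}=E_{a'a}$ are positive semidefinite and
\begin{equation}\label{eq:diagram}
\bigodot_{a'\ne a}E_{aa'}\preceq C\Sigma\qquad\text{for every }a\in[m].
\end{equation}
Positions $a$ and $a'$ are \emph{unlinked} if $E_{aa'}=\one\one^\top$.

\begin{lemma}\label{lem:expand}
Let $B\subseteq[D]$, $p\ge1$ and $3\le m=p+|B|\le2D$. Consider the array
\begin{equation}\label{eq:array}
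\cum\big(y_{i_1},\dots,y_{i_p},(F_b(x_{j_b}))_{b\in B}\big).
\end{equation}
It vanishes for odd $m$. For even $m$, it is a linear combination of diagrams in which the positions in $B$ are pairwise unlinked, plus a remainder. The sum of the absolute coefficients and the Frobenius norm of the remainder are at most $H^{Cm}N^{1-m/2}$.
\end{lemma}

\begin{proof}
The noise does not affect cumulants of order at least three, so we replace $y_i$ by $f^*(x_i)$. For $b\in B$, take a fresh standard Gaussian vector $g^b$ and a small real $t_b$. Define a replica by
\[
\xi_j^b=t_b(\tilde W\tilde x_{j_b})_j+\sqrt{1-t_b^2}\,g_j^b\quad(j\in I_b),\qquad \xi_j^b=g_j^b\quad(j\notin I_b).
\]
By Mehler's formula, $F_b(x_{j_b})$ is the coefficient of $t_b^k$ in $\E_{g^b}\Psi(\xi^b)$. These series are independent given $\Psi$, so their products converge in $L^2$. Each $g^b$ occurs at most once in each moment that defines the cumulant. Hence \eqref{eq:array} is the coefficient of $\prod_bt_b^k$ in the joint cumulant of the $f^*(x_{i_a})$ and the $\Psi(\xi^b)$. In particular, it vanishes for odd $m$.

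Consider case (a). Fix the partition of $[p]$ that records which of the $i_a$ coincide. Use one replica $\tilde W\tilde x_{i_a}$ for each block, indexed by a representative $a$. We are in the setting of Proposition~\ref{prop:cum}, with parameters
\[
\theta_{aa'}=(1-r)G_{i_ai_{a'}}\quad\text{at all neurons},\qquad
\theta_{ba}=t_b\tilde G_{j_bi_a}\quad\text{at the neurons in }I_b.
\]
No parameter joins two elements of $B$, because the sets $I_b$ are disjoint. Thus \eqref{eq:array} equals
\[
\sum_\alpha\frac1{\alpha!}\,\partial^\alpha\cC\big((\theta_{aa'}),0\big)\prod_{b,a}\tilde G_{j_bi_a}^{\alpha_{ba}},
\]
where $\partial^\alpha$ acts on the $\theta_{ba}$, and $\sum_a\alpha_{ba}=k$ for every $b$.

Expand in the $\theta_{aa'}$ around zero, with a Taylor remainder of order $km$. The number of derivatives is at most $2km\le H-m$. By Proposition~\ref{prop:cum}, the absolute coefficients sum to at most $H^{Cm}N^{1-m/2}$. The remainder is at most $\eps_n^{km}\le n^{-m}$ times this quantity, which gives the Frobenius bound.

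Multiply by the indicator of the coincidence pattern and sum over the patterns. By M\"obius inversion on the partition lattice, these indicators are linear combinations of products of $\delta_{i_ai_{a'}}$, with total absolute weight at most $p^{2p}$. In every resulting term, each $E_{aa'}$ is an entrywise product of copies of $\Id$, $G$ and $\tilde G$. The product in \eqref{eq:diagram} is then either $\Id$ or a convex combination of the $G^{\odot j}$, so Lemma~\ref{lem:ref} gives \eqref{eq:diagram}.

In case (b), use one replica for each $a\in[p]$. By Wick's formula, $\cC$ is a polynomial, with degree at most $k$ in the parameters attached to any one replica. The formula holds for all correlation matrices, including singular ones. So the Taylor expansion at zero is exact for all indices, and Proposition~\ref{prop:cum} bounds its coefficients. The product in \eqref{eq:diagram} is a convex combination of the $G^{\odot j}$ with $j\le k$, and Lemma~\ref{lem:ref} applies again.
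\end{proof}

\subsection{A Norm for Multilinear Maps}

For a linear map $M:(\R^n)^{\otimes p}\to(\R^n)^{\otimes q}$, define the norm
\[
\|M\|_\diamond:=\sup\big\{\|M(P_1\otimes\dots\otimes P_p)\|_{S_4}:\ P_a\in\R^{n\times n},\ \|P_a\|_{S_4}\le1\big\}.
\]
It is invariant under permutations of the inputs, and $\|M\|_\diamond\le\|M\|_F$. Any matrix $A$ factors as $PP'^\top$ with $\|P\|_{S_4}^2=\|P'\|_{S_4}^2=\|A\|_F$. By H\"older's inequality for Schatten norms, it follows that
\begin{equation}\label{eq:doubled}
\|M\|_\diamond^2=\sup\big\{\|M(A_1\otimes\dots\otimes A_p)M^\top\|_F:\ A_a\in\R^{n\times n},\ \|A_a\|_F\le1\big\}.
\end{equation}
If $q=1$, then $M$ has rank at most $n$. Taking $P_a=n^{-1/4}\Id$ gives
\begin{equation}\label{eq:frob}
\|M\|_F\le n^{1/4}\|M\|_{S_4}\le n^{(p+1)/4}\|M\|_\diamond.
\end{equation}

\begin{lemma}\label{lem:diagram}
Split the positions of a diagram into $p$ inputs and $q$ pairwise unlinked outputs. Apply $\Sigma^{-1/2}$ at every position. The resulting map satisfies $\|M\|_\diamond\le C^{p+q}$.
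\end{lemma}

\begin{proof}
Write $E_{aa'}(i,i')=\ip{e_{aa'}(i),e_{aa'}(i')}$, using one-dimensional vectors for unlinked pairs. Let $T_a$ be the matrix with columns $\bigotimes_{a'\ne a}e_{aa'}(i)$, $i\in[n]$, multiplied on the right by $\Sigma^{-1/2}$. By \eqref{eq:diagram}, $\|T_a\|\le C$. We have
\[
M=\Big(\bigotimes_{a\text{ output}}T_a^\top\Big)\,\mathsf J\,\Big(\bigotimes_{a\text{ input}}T_a\Big).
\]
Here $\mathsf J$ contracts each pair of tensor factors shared by two inputs, and passes every other factor to its output.

The array $\mathsf J\big(\bigotimes_aT_aA_aT_a^\top\big)\mathsf J^\top$ is a contraction of the $p$ tensors $T_aA_aT_a^\top$, in which every summed index belongs to two different tensors. Contract the first two tensors along all their common indices, then contract the result with the third, and continue in this way. The Cauchy--Schwarz inequality at each step bounds the Frobenius norm by $\prod_a\|T_aA_aT_a^\top\|_F\le C^{2p}\prod_a\|A_a\|_F$. The output maps cost a further factor $C^{2q}$. Now use \eqref{eq:doubled}.
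\end{proof}

\begin{lemma}\label{lem:compose}
Let $M_i$ have $q_i$ outputs for $i\le v$, and let $Q$ have $\sum_iq_i$ inputs. Then
\[
\|Q(M_1\otimes\dots\otimes M_v)\|_\diamond\le\|Q\|_\diamond\prod_in^{(q_i-1)/2}\|M_i\|_\diamond.
\]
\end{lemma}

\begin{proof}
Take $Z\in(\R^{n\times n})^{\otimes q}$ and expand its first $q-1$ factors in the standard basis of $\R^{n\times n}$. This writes $Z$ as a sum of $n^{2(q-1)}$ orthogonal elementary tensors, whose Frobenius norms add up to at most $n^{q-1}\|Z\|_F$. Apply this to each $Z_i=M_i(\bigotimes_aA_a)M_i^\top$, where $\|A_a\|_F\le1$. By \eqref{eq:doubled},
\[
\|Q(Z_1\otimes\dots\otimes Z_v)Q^\top\|_F\le\|Q\|_\diamond^2\prod_in^{q_i-1}\|Z_i\|_F\le\|Q\|_\diamond^2\prod_in^{q_i-1}\|M_i\|_\diamond^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stein}}\label{sec:stein}

For nonempty $B\subseteq[D]$ and $0\le p\le D$, define linear maps with $|B|$ outputs and one output, respectively, by
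\begin{align*}
M_{B,p}(t_1\otimes\dots\otimes t_p)&=\frac1{p!}\cum\big((V_b)_{b\in B},\ip{t_1,Y},\dots,\ip{t_p,Y}\big),\\
M_p(t_1\otimes\dots\otimes t_p)&=\frac1{p!}\cum\big(Y,\ip{t_1,Y},\dots,\ip{t_p,Y}\big).
\end{align*}
All mixed moments of distinct probes vanish, so $M_{B,0}=0$. By \eqref{eq:unbiased}, $M_{\{b\},1}=\Id$, and we call the pairs $(\{b\},1)$ \emph{trivial}. In the other cumulants with $p\ge1$, apart from $M_1$, the noise does not contribute. Lemmas~\ref{lem:ref}, \ref{lem:expand} and~\ref{lem:diagram} give, with $q=|B|$,
\begin{equation}\label{eq:vertex}
\|M_{B,p}\|_\diamond\le H^{C(p+q)}N^{1-(p+q)/2}\quad(p+q\ge3),\qquad
\|M_p\|_\diamond\le H^{Cp}N^{(1-p)/2}\quad(p\ge2).
\end{equation}
Moreover, $M_{B,p}=0$ for odd $p+q$, and $M_p=0$ for even $p$.

\emph{Step 1: a linear system.}
Consider tuples $Q=(Q_1,\dots,Q_D)$ of linear maps $Q_m:(\R^n)^{\otimes m}\to\R^n$, and set
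\[
U(Q)=\sum_{m=1}^DQ_m(V_1\otimes\dots\otimes V_m),\qquad
\|Q\|_*=\sum_{m=1}^Dw^mn^{(m-1)/4}\|Q_m\|_\diamond.
\]
By \eqref{eq:var} and \eqref{eq:frob},
\begin{equation}\label{eq:U}
\E\|U(Q)\|^2\le n\|Q\|_*^2.
\end{equation}
By (C4), $\E_tU(Q)$ agrees up to degree $D$ with $\sum_{m'=1}^D(\cT Q)_{m'}t^{\otimes m'}$, where
\[
(\cT Q)_{m'}:=\sum_{m=1}^D\ \sum_\pi\ \sum_{\substack{p_B\ge1\\ \sum_{B\in\pi}p_B=m'}}Q_m\Big(\bigotimes_{B\in\pi}M_{B,p_B}\Big).
\]
Here $\pi$ runs over the partitions of $[m]$. The blocks are ordered by their least elements, and the output indexed by $b$ enters the $b$-th input of $Q_m$. The terms in which every pair $(B,p_B)$ is trivial give the identity operator.

\emph{Step 2: invertibility.}
Put $\eta=(n/N^2)^{1/4}\le H^{-C_0/4}$. Take any other term. By Lemma~\ref{lem:compose}, its weighted norm is at most that of $Q_m$, multiplied by one factor for each nontrivial pair $(B,p)$. By \eqref{eq:vertex}, this factor is
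\[
\nu_{B,p}:=w^{p-q}\,n^{(p-q)/4}\,n^{(q-1)/2}\,\|M_{B,p}\|_\diamond\le H^{C(p+q)}\eta^{p+q-2}.
\]
It vanishes unless $p+q\ge4$, and there are at most $D^q$ sets $B$ of size $q$. For large $C_0$, the sum of $\nu_{B,p}$ over all nontrivial pairs is therefore at most $\sum_{i\ge4}H^{Ci}\eta^{i-2}\le1/3$. For fixed $m$, a term is determined by its set of nontrivial pairs. Hence
\[
\|\cT Q-Q\|_*\le\Big(\prod(1+\nu_{B,p})-1\Big)\|Q\|_*\le(e^{1/3}-1)\|Q\|_*\le\tfrac12\|Q\|_*.
\]
So $\cT$ is invertible, and its inverse has norm at most $2$.

\emph{Step 3: the certificate.}
Let $R=(0,M_2,\dots,M_D)$ and $U=U(\cT^{-1}R)$. By \eqref{eq:vertex},
\[
\|R\|_*\le\sum_{p\ge3}H^{Cp}\eta^{p-1}\le H^{C'}\eta^2,
\]
so \eqref{eq:U} gives $\frac1n\E\|U\|^2\le H^Cn/N^2$.

Since $\E_tY=\sum_{p\ge1}M_pt^{\otimes p}$ and $M_1=\Cov(Y)$, the series $\E_t(Y-U)$ and $\Cov(Y)t$ agree up to degree $D$. Multiply both by $\E e^{\ip{t,Y}}$ and compare their homogeneous parts. This gives
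\[
\E[(Y-U)g]=\Cov(Y)\,\E\nabla_Yg
\]
for $g=\ip{t,Y}^m$ with $0\le m\le D$. These functions span the polynomials of degree at most $D$. Now substitute $\Cov(Y)=\Sigma^{-1/2}K_\lambda\Sigma^{-1/2}$ and $\nabla_Y=\Sigma^{1/2}\nabla_y$, and multiply by $K_\lambda^{-1}\Sigma^{1/2}$. We obtain the stated identity with $u=K_\lambda^{-1}\Sigma^{1/2}U$. By Lemma~\ref{lem:ref}, $\|K_\lambda^{-1}\Sigma^{1/2}\|\le C$, which gives the bound on $u$.\qed

\subsection{Proofs of Theorem~\ref{thm:cv}, Corollary~\ref{cor:gen} and Proposition~\ref{prop:attain}}

\begin{proof}[Proof of Theorem~\ref{thm:cv}]
We have $\CV^{(\KK)}\le K(x_1,x_1)+\lambda\le C$. After enlarging the constant, the claim is therefore trivial unless the width condition of Theorem~\ref{thm:stein} holds. Assume that it does.

The leave-one-out residual of KRR is $\rho_i=\mu_i(K_\lambda^{-1}y)_i$, where $\mu_i=1/[K_\lambda^{-1}]_{ii}\le[K_\lambda]_{ii}\le C$. Write $y_i-g_i=\rho_i-\bar g_i$. The polynomial $\bar g_i$ has degree at most $D$ and does not involve $y_i$. The $i$-th coordinate of the Stein identity thus gives $\E[\rho_i\bar g_i]=\mu_i\E[u_i\bar g_i]$. Consequently,
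\[
\E(y_i-g_i)^2=\E\rho_i^2-2\mu_i\E[u_i\bar g_i]+\E\bar g_i^2\ge\E\rho_i^2-\mu_i^2\,\E u_i^2.
\]
Average over $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Give the test point its own noisy label, and hold out each of the $n+1$ points in turn. By exchangeability, $\cL(\hat f)+\lambda$ is the expectation over the inputs of the resulting $\CV(g)$. The same holds for KRR. Apply Theorem~\ref{thm:cv} when Assumption~\ref{as:data} holds, and use $\CV^{(\KK)}\le C$ otherwise. Inequality \eqref{eq:genbarrier} is the expectation of \eqref{eq:barrier}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Suppose that a regularized kernel matrix $K'$ satisfies
\begin{equation}\label{eq:sandwich}
(1+\delta)^{-1}K_\lambda\preceq K'\preceq(1+\delta)K_\lambda.
\end{equation}
Its $i$-th leave-one-out residual is $v^\top y$, where $v$ minimizes $v^\top K'v$ subject to $v_i=1$. Its expected leave-one-out error therefore lies between $\CV^{(\KK)}$ and $(1+\delta)^2\CV^{(\KK)}$.

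By Lemma~\ref{lem:ref}, $G^{\odot j}\preceq CK_\lambda$ for every $j$ that occurs in $K$ or $K_\infty$. Together with Proposition~\ref{prop:kernel}, this gives \eqref{eq:sandwich} for $K_\infty+\lambda\Id$, with $\delta=o(1)$.

The expected kernel matrix $K^\sigma$ of the random features satisfies $\|K^\sigma-K_\infty\|\le Cn\eps_n^{\ell+1}\to0$, and $K_\lambda\succeq c\Id$. So $K^\sigma+\lambda\Id$ satisfies \eqref{eq:sandwich} as well. Finally, \cite[Proposition C.1]{WZ} states that on $\ell$-orthonormal data, with probability at least $1-N'^{-2}$, the empirical kernel matrix $K^\sigma_{N'}$ obeys
\[
\big\|(K^\sigma+\lambda\Id)^{-1/2}(K^\sigma_{N'}-K^\sigma)(K^\sigma+\lambda\Id)^{-1/2}\big\|\le C\log^C(N')\sqrt{n/N'}.
\]
This gives \eqref{eq:sandwich} for $K^\sigma_{N'}+\lambda\Id$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Put $s=d^2/n$. Then $s\to\infty$, $d/N\sim s^{3/2}$ and $d/n\to0$. By \eqref{eq:genbarrier},
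\begin{equation}\label{eq:krrquad}
\cL(\hat f^{(\KK)})\ge c_{>1,N}-C/s.
\end{equation}
We will recover a constant fraction of the quadratic Walsh component of the teacher. That component is $\sum_{a<b}T_{ab}x_ax_b$, where subscripts on $x$ now denote coordinates and $T_{ab}=d^2\,\E_x[f^*(x)x_ax_b]$ for $a\ne b$.

\emph{Step 1: cumulants of $T$.}
View index pairs as edges on $[d]$. By sign symmetry, $\cum(T_{e_1},\dots,T_{e_m})$ vanishes unless $m$ is even and every vertex has even degree. We claim that for $m\le8$,
\begin{equation}\label{eq:Tcum}
|\cum(T_{e_1},\dots,T_{e_m})|\le CN^{1-m/2},\qquad \E[T_{12}T_{23}T_{34}T_{41}]\ge c/N.
\end{equation}
Let $x^1,\dots,x^m$ be independent inputs. Write the cumulant of the $f^*(x^i)$ as a function $\cC(\rho)$ of the inner products $\rho_{ii'}=\ip{x^i,x^{i'}}$, $i<i'$. With $e_i=\{a_i,b_i\}$, multilinearity gives
\[
\cum(T_{e_1},\dots,T_{e_m})=d^{2m}\,\E\Big[\cC(\rho)\prod_ix^i_{a_i}x^i_{b_i}\Big].
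\]
Condition on all coordinates except the $2m$ displayed ones. Outside an event of probability $Ce^{-cd}$, the vector $\rho$ stays in the range of Proposition~\ref{prop:cum}, with $H$ constant, as these coordinates vary over $[-d^{-1/2},d^{-1/2}]^{2m}$. The exceptional event contributes at most $Cd^me^{-cd}$, which is negligible since $d\ge N$.

Off that event, the conditional expression is a mixed difference quotient. It equals the average over the box of the mixed derivative of $\cC(\rho)$ in the $2m$ coordinates. The chain rule and Proposition~\ref{prop:cum} give the first bound in \eqref{eq:Tcum}.

For the four-cycle, the moment equals the cumulant. All terms of the chain rule but one contain a coordinate as a factor, and $\E|\rho_{ii'}|\le d^{-1/2}$. Hence
\[
\E[T_{12}T_{23}T_{34}T_{41}]=\partial_{\rho_{12}}\partial_{\rho_{23}}\partial_{\rho_{34}}\partial_{\rho_{14}}\cC(0)+O(d^{-1/2}N^{-1}).
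\]
This derivative kills the products of lower moments in $\cC$. Differentiating the Gaussian density in the fourth moment gives $\E\Tr A^4$, where
\[
A=\E_g[\Psi^\circ(g)(gg^\top-\Id)]\in\R^{N\times N},\qquad g\sim\cN(0,\Id).
\]
Since $\E\|A\|_F^2=2c_{2,N}$, we have $\E\Tr A^4\ge4c_{2,N}^2/N$. As $c_2>0$, the second bound in \eqref{eq:Tcum} follows.

\emph{Step 2: sums over paths.}
For $a\ne b$, the following bounds hold, where the summation indices are distinct and range over any fixed subset of $[d]\setminus\{a,b\}$:
\begin{equation}\label{eq:paths}
\E\Big(\sum_{u,v}T_{au}T_{uv}T_{vb}\Big)^2\le\frac{Cd^4}{N^2},\qquad
\E\Big(\sum_uT_{au}T_{ub}\Big)^4\le\frac{Cd^4}{N^2}.
\end{equation}
To prove them, expand the moments in cumulants. An edge that occurs only once must lie in a block of size at least four.

In the first sum, two paths with four distinct interior vertices form a six-cycle, and only the full block survives. These pairs contribute at most $Cd^4/N^2$. Pairs with three interior vertices have an edge that occurs once, and contribute at most $Cd^3/N$. The rest contribute at most $Cd^2$.

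In the second sum, at most $Cd^{2+i/2}$ tuples have exactly $i$ unrepeated values of $u$. They have $2i$ unrepeated edges. Since $N^{1-m/2}\le N^{-m/4}$ for $m\ge4$, each such moment is at most $CN^{-i/2}$. Both bounds now follow from $d\ge N$.

\emph{Step 3: the predictor.}
Take three disjoint batches of $\lfloor n/3\rfloor$ samples, and let $\hat T^{(i)}_{ab}$ be the average of $d^2yx_ax_b$ over batch $i$. For $a<b$, set
\[
g_{ab}=\sum_{\substack{u\ne v\\ u,v\notin\{a,b\}}}\hat T^{(1)}_{au}\hat T^{(2)}_{uv}\hat T^{(3)}_{vb}.
\]
Given the teacher, the errors $\hat T^{(i)}-T$ are independent and centered. So \eqref{eq:Tcum} gives $\E[T_{ab}g_{ab}]\ge cd^2/N$.

Bonami's inequality states that $\|P\|_4\le3\|P\|_2$ for quadratic polynomials $P$ on the cube. With the Cauchy--Schwarz inequality, it shows that each error has conditional covariance at most $s\Gamma\Id$, where $\Gamma=C\,\E[y_1^4\mid f^*]^{1/2}$. All moments of $\Gamma$ are bounded, by \eqref{eq:mom}.

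Expand $g_{ab}$ according to which of its three factors are errors. A term with $i\ge1$ errors has conditional second moment at most $(s\Gamma)^i$ times the sum of its squared coefficients. The terms are bounded in mean square as follows.
\begin{itemize}
\item With no error, the bound is $Cd^4/N^2$, by \eqref{eq:paths}.
\item With a single error at an end of the path, there are at most $d$ coefficients, each a sum over paths of length two. The bound is $Csd^3/N$, by \eqref{eq:paths} and the Cauchy--Schwarz inequality.
\item In all other cases there are at most $d^2$ coefficients, each with bounded fourth moment. The bound is $Cs^3d^2$.
\end{itemize}
Since $s^3\sim d^2/N^2$, we conclude that $\E g_{ab}^2\le Cd^4/N^2$.

Let $\hat f_{\le1}$ be the affine function whose Walsh coefficients are the empirical ones, and define
\[
\hat f(x)=\hat f_{\le1}(x)+\frac{\E[T_{12}g_{12}]}{\E g_{12}^2}\sum_{a<b}g_{ab}x_ax_b.
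\]
The Hermite components of $\Psi^\circ$ of degree at most one give an affine function of $x$. So the expected Walsh energy of $f^*$ above degree one is at most $c_{>1,N}$. By Parseval's identity,
\[
\cL(\hat f)\le c_{>1,N}+\frac{Cd}n-\frac1{d^2}\binom d2\frac{(\E[T_{12}g_{12}])^2}{\E g_{12}^2}\le c_{>1,N}+o(1)-c.
\]
Comparison with \eqref{eq:krrquad} proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{sec:gap}

Let $\hat\Psi^\circ_\alpha$ be the Hermite coefficients of $\Psi^\circ$, and put $\gamma_N=\sum_{i\le N}\E(\hat\Psi^\circ_{(j+1)e_i})^2$. We first show that $\gamma_N$ has a positive limit.

Evaluate $\Psi^\circ$ at two standard Gaussian vectors whose coordinates, independently, have correlation $\rho\in(0,1)$ with probability $t\in(0,1)$ and are independent otherwise. Set $\psi(\rho)=\varphi_1(r+(1-r)\rho)$. Mehler's formula and \eqref{eq:lln} give
\[
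\sum_\alpha t^{|\supp\alpha|}\rho^{|\alpha|}\,\E(\hat\Psi^\circ_\alpha)^2\to q_{L+1}\,\varphi_L\circ\dots\circ\varphi_2\big(t\psi(\rho)+(1-t)\psi(0)\big).
\]
The series on the left are uniformly bounded on the unit bidisc, so their coefficients converge. The coefficient of $t\rho^{j+1}$ gives
\[
\gamma_N\to\gamma:=q_{L+1}\,(\varphi_L\circ\dots\circ\varphi_2)'(\psi(0))\,\frac{\psi^{(j+1)}(0)}{(j+1)!}.
\]
Each $\varphi_l$ is nonconstant with nonnegative coefficients, $\psi(0)>0$, and $\varphi_1$ is not a polynomial of degree at most $j$. Hence $\gamma>0$.

Let $\mathcal G$ be the class of functions $P(x)+\sum_{i\le N}\beta_ih_{j+1}(\ip{w_i,x})$ with $\deg P\le j$. Keeping the corresponding Hermite components of $\Psi^\circ$ shows that
\[
\E\inf_{g\in\mathcal G}\E_x(f^*(x)-g(x))^2\le c_{>j,N}-\gamma_N.
\]
The class has $O(Nd+d^j)$ real parameters, which enter polynomially with bounded degree. Such a class has pseudo-dimension $O(Nd+d^j)=o(n)$ \cite[Theorem 8.3]{AB}.

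Clip the labels and the functions in $\mathcal G$ to $[-B,B]$, and let $\hat f$ minimize the empirical square loss up to $1/n$. For fixed $B$, the empirical losses converge uniformly over $\mathcal G$, at a rate that does not depend on the teacher \cite[Chapter 19]{AB}. Clipping is a contraction, and by \eqref{eq:mom} it changes a label by at most $C/B$ in $L^2$. Letting $B\to\infty$ slowly, we obtain $\cL(\hat f)\le c_{>j,N}-\gamma+o(1)$. On the other hand, \eqref{eq:genbarrier} and $n\ll d^{j+1}$ give $\cL(\hat f^{(\KK)})\ge c_{>j,N}-o(1)$.\qed

\end{document}
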